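# Moving turnpike and parameter identification for a runner with motor control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Aftalion and Trélat, in which a runner on a flat track minimizes the final time plus a motor cost, and the oxygen uptake $\sigma$ depends on the anaerobic energy $e$. We assume that $\sigma$ lies between two positive constants and that $|\sigma'|\le1/\tau$, where $\tau$ is the friction time. We impose $e\ge0$ without prescribing its final value. For all sufficiently long races, we prove that every optimal strategy, and even every extremal, nearly conserves an explicit function of the velocity and the oxygen uptake. The error is bounded by a local average of $|\sigma'|$ and two exponential boundary layers, uniformly in the distance and the initial energy. If $\sigma$ varies slowly with bounded total variation, and the distance lies in an explicit range, this determines the velocity profile to leading order. We also solve the inverse problem. Under explicit conditions, which include a phase run at maximal oxygen uptake, one exact velocity curve and the value of $\dot VO2_{\max}$ determine all the parameters of the runner and the function $\sigma$ between empty and full reserve.

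## 1. Introduction

A runner has a limited anaerobic reserve to spread over a prescribed distance, and spending it changes the rate at which oxygen can be used. Two questions follow. How should the pace vary along the race? And what does an optimal pace reveal about the runner?

Keller [7] formulated the first question as a control problem with constant oxygen uptake; see [6, 2] for its rigorous solution. Aftalion and Bonnans [2] let the uptake depend on the remaining anaerobic energy. Aftalion [1] showed that velocity and uptake vary in opposite directions on singular arcs where this dependence is affine, and found the whole optimal race for a sprint. In these works the control is the force or its derivative.

Aftalion and Trélat [4], following [9], take the neural drive $u$ as the control. With $x$ the position, $v$ the velocity, $f$ the propulsive force per unit mass and $e$ the anaerobic energy, their system is

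$$
\begin{aligned}
\dot x&=v, && x(0)=0,\quad x(T)=d,\\
\dot v&=f-v/\tau, && v(0)=v^0,\\
\dot f&=\gamma\big(u(F-f)-f\big), && f\ge0,\\
\dot e&=\sigma(e)-fv, && e(0)=e^0,\quad e\ge0 .
\end{aligned}\tag{1}
$$

One minimizes

$$
T+\frac\alpha2\int_0^Tu^2\,dt \tag{2}
$$

over $T$, $u\in L^2(0,T)$ and $f(0)$. We restrict $f(0)$ to the physical range $[0,F]$. The constants $\tau,\gamma,F,\alpha,e^0,d$ are positive, and $0<v^0\le\tau F$. Throughout, $\sigma$ is continuous and piecewise $C^1$ on $[0,\infty)$, with

$$
0<\sigma_-\le\sigma\le\sigma_+,\qquad |\sigma'|\le1/\tau. \tag{3}
$$

Both oxygen curves of [4], extended by a constant beyond $e^0$, satisfy $\tau|\sigma'|<0.03$. We omit the condition $e(T)=0$ of [4], which would force the runner to waste any energy that is not useful. If some optimal race ends with $e(T)=0$, then every solution of the problem with this condition also solves ours.

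In [4], a three-piece approximation of the velocity is derived formally from turnpike theory and compared with simulations. It is then used to argue that a velocity curve and $\dot VO2_{\max}$ give access to all the physiological parameters. Numerical identification had been carried out in [3]. To our knowledge, neither the turnpike property nor identifiability has been proved for (1)–(2).

The turnpike theorem of [13] concerns a fixed equilibrium; see also the survey [14]. Its extension [12] allows monotone coordinates, provided they do not enter the dynamics. It also assumes uniqueness, uniform bounds and dissipativity. Here $e$ enters the dynamics through $\sigma$, the problem is nonconvex, the control is unbounded, and the state constraint on $e$ may be active. Singular perturbation theory [8] suggests that the turnpike should then move slowly.

We obtain three results under (3).

- On any sufficiently long race, every extremal follows a moving steady state and obeys an explicit conservation law, up to boundary layers and a local average of $|\sigma'|$. Nothing is assumed about the extremal or its contacts with the constraints.
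- When $\sigma$ varies slowly with bounded total variation, and $d$ lies in an explicit range, this law gives the velocity profile. It also gives the split times, with an error that stays bounded as $d$ grows.
- One exact velocity curve and $\dot VO2_{\max}$ determine $\tau,\gamma,F,\alpha,e^0$ and the function $\sigma$ on $[0,e^0]$. This needs $\gamma\tau\le1$, a positive force, a race limited by energy, a known phase at $\dot VO2_{\max}$, and two nondegeneracy conditions on the velocity.

Section 2 gives the optimality conditions. Section 3 states the three theorems and proves the first two. Section 4 returns to the 1500 m of [4], and Section 5 proves the identification theorem, using an algebraic lemma from the Appendix.

## 2. Optimality conditions

Set $y=F-f$, so that

$$
\dot y=\gamma F-\gamma(u+1)y. \tag{4}
$$

Along any race, $0<v\le\tau F$, and $y>0$ for $t>0$. Write $L(t)=|\sigma'(e(t))|$, taking the larger one-sided value at a corner.

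We call a race *extremal* if there are a constant $p$ and functions $\lambda,r,q$ of bounded variation, the costates of $x,v,f,e$, such that

$$\dot\lambda=\lambda/\tau+qf-p, \tag{5}$$

$$dr=\big(\gamma(u+1)r-\lambda+qv\big)\,dt-d\eta, \tag{6}$$

$$dq=-q\varsigma\,dt-d\nu, \tag{7}$$

and, almost everywhere,

$$\alpha u=\gamma ry, \tag{8}$$

$$pv+\lambda\dot v+r\dot f+q\dot e=1+\alpha u^2/2. \tag{9}$$

Here $\varsigma(t)$ belongs to the generalized gradient of $\sigma$ at $e(t)$, so $|\varsigma|\le L$. The measures $\eta,\nu\ge0$ on $[0,T]$ are carried by $\{f=0\}$ and $\{e=0\}$ respectively. The boundary conditions are $\lambda(T)=r(T+)=q(T+)=0$, with $r(0-)$ in the outward normal cone to $[0,F]$ at $f(0)$. We take $q$ right-continuous. By (7),

$$
q(t)=\int_{(t,T]}\exp\Big(\int_t^s\varsigma\Big)\,d\nu(s)\ge0. \tag{10}
$$

An extremal is *energy-limited* if $\nu\ne0$ for every choice of costates. This means that it ceases to be extremal when the constraint on $e$ is removed.

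**Lemma 1.** *Optimal races exist and are extremal. Along any extremal, $r$ is Lipschitz and vanishes on $\{f=0\}$, and*

$$r(T)=0,\qquad r(0)\ge0,\qquad u(0)=u(T)=0,\qquad p\ge1/(\tau F).$$

*Proof.* A small constant force gives an admissible race. Along a minimizing sequence, $T$ and $\|u\|_{L^2}$ are bounded and the states are equicontinuous. Since (1) is affine in $u$, a weak limit is optimal.

Given an optimal control $u$, consider the controls $u+w$ with $|w|\le1$, and a time change whose rate in $[1/2,3/2]$ is a second control. This is a fixed-time problem with compact control set and integrable Lipschitz constant. We apply the nonsmooth maximum principle [15, Theorem 9.3.1] with the state constraint $\max(-e,-f)\le0$. The two constraints are never active together, since $e=0$ implies $fv\ge\sigma_-$. We obtain (5)–(9) with a cost multiplier $p^0\ge0$ in front of the left side of (8) and the right side of (9). The multipliers are not all zero.

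Suppose $p^0=0$. Then $r=0$ on $(0,T)$. Near the support of $\nu$ we have $f>0$, so (6) gives $\lambda=qv$ there. Hence $\nu(\{T\})=0$, and (5), (7), (9) give

$$v^2\,d\nu=-q\big(\sigma+(1/\tau+\varsigma)v^2\big)\,dt\le0$$

there. Thus $\nu=0$ and $q=0$. Now (9) at $T$ gives $p=0$, so $\lambda=0$. Then (6) and the boundary conditions give $\eta=0$, a contradiction. We may therefore take $p^0=1$.

Consider now any extremal. At a zero of $f$, (8) gives $\dot f(t\pm)=\gamma^2F^2r(t\pm)/\alpha$. Since $f\ge0$, we have $r(t-)\le0\le r(t+)$; at $0$ and $T$ the missing inequality is the boundary condition. But $r$ can only jump downwards. So $r$ is continuous and vanishes on $\{f=0\}$. Its derivative is bounded on $\{r\ne0\}$, so it is Lipschitz. The statements at the endpoints follow from the boundary conditions and (8).

Finally, (9) at $T-$ reads $pv(T)=1-q(T-)\dot e(T)$. If $q(T-)>0$, then $e(T)=0$ and $\dot e(T)\le0$. Hence $pv(T)\ge1$. ∎

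## 3. Main results using a moving turnpike

Running steadily at a velocity $v\in(0,\tau F)$ requires $f=v/\tau$ and $u=v/(\tau F-v)$. The cost per unit time is then

$$\psi(v)=1+\frac\alpha2\Big(\frac v{\tau F-v}\Big)^2 .$$

Set $N(v)=\psi(v)-v\psi'(v)$. The quantity that the runner conserves is

$$
\boxed{\;P(v,\sigma)=\psi'(v)+\frac{2vN(v)}{v^2+\tau\sigma}.\;} \tag{11}
$$

Errors are measured by

$$
\mathcal E_\omega(t)=\mathrm e^{-\omega t}+\mathrm e^{-\omega(T-t)}+\int_0^T\mathrm e^{-\omega|t-s|}L(s)\,ds .
$$

**Theorem 1.** *Assume (3). There are $d_0,C,\omega>0$, depending only on $\tau,\gamma,F,\alpha,\sigma_\pm$, such that every extremal race with $d\ge d_0$ satisfies, on $[1,T]$,*

$$
\Big|f-\frac v\tau\Big|+\Big|u-\frac v{\tau F-v}\Big|+\big|P(v,\sigma(e))-p\big|\le C\,\mathcal E_\omega(t). \tag{12}
$$

*If $e>0$ and $L=0$ on an interval $[a,b]\subset[1,T]$, there is a constant $\bar v$ such that*

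$$|v(t)-\bar v|\le C\big(\mathrm e^{-\omega(t-a)}+\mathrm e^{-\omega(b-t)}\big)\quad\text{on }[a,b].$$

For small $\alpha$ and $v$ away from $\tau F$, the function $P$ is close to $2v/(v^2+\tau\sigma)$. The law then says that $v+\tau\sigma/v$ is nearly constant along the race.

To solve it for $v$, we compute

$$
\partial_vP=\frac{\tau\sigma-v^2}{v^2+\tau\sigma}\Big(\psi''+\frac{2N}{v^2+\tau\sigma}\Big),\qquad
\partial_\sigma P=-\frac{2\tau vN}{(v^2+\tau\sigma)^2}. \tag{13}
$$

The factor in parentheses is positive. This is clear if $N\ge0$. If $N<0$, the factor exceeds $\psi''+2N/v^2=v(\psi/v)''>0$.

The function $N$ decreases from $1$ to $-\infty$. Its zero $v_\infty$ minimizes $\psi(v)/v$, so it is the best steady velocity when energy is unlimited. Suppose that this velocity cannot be held aerobically:

$$\tau\sigma_+<v_\infty^2. \tag{14}$$

Put

$$p_\infty=\frac{\psi(v_\infty)}{v_\infty}<p_c=\frac{\psi(\sqrt{\tau\sigma_+})}{\sqrt{\tau\sigma_+}} .$$

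By (13), $P(\cdot,\sigma)$ has its maximum at $\sqrt{\tau\sigma}$, where it equals $\psi(v)/v\ge p_c$. It then decreases to $-\infty$. So for $p<p_c$ the equation $P(v,\sigma)=p$ has exactly one root $\mathcal V(\sigma,p)>\sqrt{\tau\sigma}$. This root is smooth, and $\partial_p\mathcal V<0$. Since $P(v_\infty,\sigma)=p_\infty$, we also have

$$\partial_\sigma\mathcal V<0\quad\text{for }p_\infty<p<p_c. \tag{15}$$

The distance covered per unit of anaerobic energy, and the total distance, are

$$
\ell(\sigma,p)=\Big(\frac{\mathcal V}\tau-\frac\sigma{\mathcal V}\Big)^{-1},\qquad D(p)=\int_0^{e^0}\ell(\sigma(z),p)\,dz .
$$

Both increase with $p$.

**Theorem 2.** *Assume (3) and (14). Fix $K>0$ and $p_\infty<p_1<p_2<p_c$. There are $\varepsilon_0,d_1,C>0$, depending only on $K,p_1,p_2$ and $\tau,\gamma,F,\alpha,\sigma_\pm$, with the following property. Suppose that*

$$|\sigma'|\le\varepsilon_0,\qquad \int_0^{e^0}|\sigma'|\le K,\qquad d=D(p_*)\ge d_1\ \text{ for some }p_*\in[p_1,p_2].$$

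*Then every extremal race is energy-limited, ends with $e(T)\le C$, and satisfies on $[0,T]$*

$$
\big|v(t)-\mathcal V(\sigma(e(t)),p_*)\big|\le C\Big(\frac1d+\mathcal E_\omega(t)\Big), \tag{16}
$$

$$
\Big|x(t)-\int_{e(t)}^{e^0}\ell(\sigma(z),p_*)\,dz\Big|+\Big|t-\int_{e(t)}^{e^0}\frac{\ell}{\mathcal V}(\sigma(z),p_*)\,dz\Big|\le C. \tag{17}
$$

The typical case is $\sigma(e)=\Sigma(e/e^0)$, with the profile $\Sigma$ and the ratio $d/e^0$ fixed. The error in (16) is then $O(1/d)$ plus the boundary layers. If $\Sigma$ has a plateau at height $\sigma_+$ in $[0,1]$, then $D(p)\to\infty$ as $p\to p_c$, so every ratio above $D(p_\infty)/e^0$ is covered.

By (15), the limiting velocity profile mirrors the oxygen uptake, as observed numerically in [4]. A rise, a plateau and a final drop of the uptake give a fast start, an even middle part and a final sprint. The limiting size of the sprint does not depend on $\gamma$.

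Our third result involves no approximation and holds at any distance.

**Theorem 3.** *Consider two runners $(\tau,\gamma,F,\alpha,e^0,\sigma)$ and $(\tilde\tau,\tilde\gamma,\tilde F,\tilde\alpha,\tilde e^0,\tilde\sigma)$ satisfying (3), with $\gamma\tau\le1$ and $\tilde\gamma\tilde\tau\le1$. Suppose that each has an energy-limited extremal race with positive force on $[0,T]$, and that the two races have the same velocity $v$ on $[0,T]$. Assume that:*

*(a) $\dot v(0)/v(0)\ne\dot v(T)/v(T)$;*

*(b) there is an open time interval $J$, lying before either reserve first vanishes, on which $v$ is not constant and both runners are on a plateau of the same height $\bar\sigma$. That is, $\sigma\equiv\bar\sigma$ near $e(J)$ and $\tilde\sigma\equiv\bar\sigma$ near $\tilde e(J)$.*

*Then $(\tau,\gamma,F,\alpha,e^0)=(\tilde\tau,\tilde\gamma,\tilde F,\tilde\alpha,\tilde e^0)$, and $\sigma=\tilde\sigma$ on $[0,e^0]$.*

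In applications, $\bar\sigma$ is the energetic equivalent of $\dot VO2_{\max}$. No parametric form is assumed for $\sigma$ away from the plateau.

We now prove Theorems 1 and 2. In Sections 3.1–3.3, the positive constants $c,C$ depend only on $\tau,\gamma,F,\alpha,\sigma_\pm$, and subscripts indicate any further dependence. Since $T\ge d/(\tau F)$, we may assume that $T$ is large.

### 3.1. Bounds on the costates

**Lemma 2.** *If $T\ge T_0$, with $T_0$ depending only on $\tau,\gamma,F,\alpha,\sigma_\pm$, then on $[1,T]$*

$$p+q+|\lambda|+|r|+|u|\le C,\qquad y\ge c,\qquad \tau F-v\ge c .$$

*Proof.* Put $M=1+p$ and $Q=\sup_{[1,T]}q$. By (5),

$$
\lambda(t)=\int_t^T\mathrm e^{-(s-t)/\tau}(p-qf)\,ds\le\tau p. \tag{18}
$$

*Step 1: $|r|\le CM$ on $[0,T]$.* Where $r\ne0$, (6), (8) and (18) give

$$\dot r\ge\gamma r+\gamma^2yr^2/\alpha-\tau p .$$

Since $r(T)=0$, this implies $r\le\tau p/\gamma$. Let $(t_1,t_2)$ be a component of $\{r<0\}$. Then $r(t_1)=0$, so $r\ge-Cp$ on this component up to time $t_1+1$. Also $u<0$ on it, so (4) gives $y\ge F(1-\mathrm e^{-\gamma})$ after time $t_1+1$. From then on, $\dot r>0$ whenever $r<-CM$. This proves the bound.

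*Step 2: $Q\le CM$.* From (5), (6) and $f\,d\eta=0$,

$$
\frac d{dt}(\lambda v)=\lambda f+qfv-pv,\qquad
\frac d{dt}(\lambda v+rf)=2qfv+\gamma Fru-pv. \tag{19}
$$

Note that $ru\ge0$ by (8). Let $R\ge1$, $a\in[0,T]$, $b=\min(a+R,T)$ and $S=\int_a^bqfv$. Since $f\ge0$, we have $v(s)\ge v(a)\mathrm e^{-(s-a)/\tau}$ for $s\ge a$. Hence (18) gives

$$-\lambda(a)v(a)\le S+C\mathrm e^{-R/\tau}Q .$$

Integrating the second identity in (19) over $[a,b]$ gives $2S\le CMR-\lambda(a)v(a)$. Therefore

$$
S\le C\Theta,\qquad -\lambda(a)v(a)\le C\Theta,\qquad\text{where }\Theta=MR+\mathrm e^{-R/\tau}Q. \tag{20}
$$

By (8), $r\dot f=\alpha u^2-\gamma rf$. With the first identity in (19), equation (9) becomes

$$
q\sigma=1-\frac{\alpha u^2}2+\gamma rf+\frac{\lambda v}\tau-2pv+2qfv-\frac d{dt}(\lambda v).
$$

Integrating and using (20), we get $\int_{t-1}^tq\le C\Theta$ for $t\in[1,T]$. Since $dq\le(q/\tau)\,dt$, we have $q(t)\le\mathrm e^{1/\tau}\int_{t-1}^tq$. Thus $Q\le C\Theta$, and a large fixed $R$ gives $Q\le CM$. By (18), $|\lambda|\le CM$ on $[1,T]$.

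*Step 3: an integral bound.* Put $\xi=f+\dot v=2f-v/\tau$ and $B=\lambda v-qv^2+r\xi$. Then $|B|\le CM$ on $[1,T]$, and

$$
\begin{aligned}
d(qv^2)&=(2qv\dot v-q\varsigma v^2)\,dt-v^2d\nu,\\
d(r\xi)&=\big[(\gamma(u+1)r-\lambda+qv)\xi+r(2\dot f-\dot v/\tau)\big]dt+(v/\tau)\,d\eta .
\end{aligned}
$$

We combine these with (19), eliminate $pv$ by (9), and use $\alpha u^2=\gamma ruy$. The terms in $\lambda$ cancel, leaving

$$
\begin{aligned}
dB={}&\Big[q\Big(\sigma+\big(\tfrac1\tau+\varsigma\big)v^2\Big)+\gamma ru\Big(2F-\frac v\tau+\frac y2\Big)-r\Big(\gamma f+\frac{\gamma v+\dot v}\tau\Big)-1\Big]dt\\
&+v^2d\nu+\frac v\tau\,d\eta .
\end{aligned}
$$

By (3), it follows that

$$
\int_1^T(\sigma_-q+\gamma Fru)\le T+CM+C\int_1^T|r|. \tag{21}
$$

Let $\delta>0$. Where $|u|\ge1/\delta$, we have $|r|\le\delta ru$. Elsewhere, (8) and Step 1 give $|r|\le C_\delta/(y+1/M)$. By (4),

$$\frac{\gamma F}{y+1/M}\le\frac d{dt}\log(y+1/M)+\gamma(|u|+1).$$

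The logarithmic term integrates to at most $\log(1+FM)$. Moreover $\alpha u^2\le\gamma Fru$, so $|u|\le\delta'ru+C_{\delta'}$ for every $\delta'>0$. Hence

$$\int_1^T|r|\le2\delta\int_1^Tru+C_\delta(T+M).$$

For a small fixed $\delta$, (21) yields $\int_1^T(q+ru+|r|)\le C(T+M)$.

*Step 4: $p\le C$.* Integrating (5) and (6) gives

$$
p(T-1)=\lambda(1)+\int_1^T\Big(\frac\lambda\tau+qf\Big),\qquad
\int_1^T\lambda\le r(1)+\int_1^T\big(qv+\gamma(u+1)r\big).
$$

So $p(T-1)\le C(T+1+p)$, and $p\le C$ for large $T$. The bounds on the costates follow. Then $|u|\le C$ on $[0,T]$, and (4) gives $y\ge c\min(t,1)$. The equation for $v$ now gives $\tau F-v\ge c$ on $[1,T]$. ∎

### 3.2. Turnpike estimate

For $q\ge0$, let $V=V(q)$ solve

$$\psi'(V)+2qV/\tau=p. \tag{22}$$

By Lemmas 1 and 2, for $q\in[0,Q]$ the value $V(q)$ stays in a fixed compact subset of $(0,\tau F)$, and $-C\le V'(q)\le-c$. Define

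$$
\bar f=\frac V\tau,\quad\bar y=F-\bar f,\quad\bar u=\frac{\bar f}{\bar y},\quad\bar r=\frac{\alpha\bar u}{\gamma\bar y},\quad\bar\lambda=\tau\psi'(V)+qV .
$$

Since $\gamma(\bar u+1)\bar r=\tau\psi'(V)$, the point $Z(q)=(V,\bar f,\bar\lambda,\bar r)$ is an equilibrium of the equations for $(v,f,\lambda,r)$ when $q$ is frozen. The moving turnpike is $t\mapsto Z(q(t))$. Put $X(t)=(v,f,\lambda,r)(t)-Z(q(t))$.

**Lemma 3.** *There is $\kappa>0$, depending only on $\tau,\gamma,F,\alpha,\sigma_\pm$, such that on $[1,T]$*

$$
|X(t)|\le C\mathcal E_\kappa(t)+C\int_{(1,T]}\mathrm e^{-\kappa|t-s|}\,d\nu(s). \tag{23}
$$

The product of the state and costate deviations is a classical Lyapunov function for convex problems [5, 11]. Our problem is not convex, but two explicit corrections make this product monotone for deviations of any size.

*Proof.* Fix $t_0\in[1,T]$ and put $q_0=q(t_0)$. Bars refer to $Z(q_0)$, and $\delta$ denotes the deviation from this fixed equilibrium. In particular $\delta q=q-q_0$. We have

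$$
\begin{aligned}
\delta\dot v&=\delta f-\delta v/\tau,\qquad\qquad
\delta\dot\lambda=\delta\lambda/\tau+q_0\,\delta f+f\,\delta q,\\
d(\delta r)&=\big[\gamma(u+1)r-\gamma(\bar u+1)\bar r-\delta\lambda+q_0\,\delta v+v\,\delta q\big]dt-d\eta .
\end{aligned}\tag{24}
$$

Since $-\delta f\,d\eta=\bar f\,d\eta\ge0$, it follows that

$$
\frac d{dt}\big(\delta\lambda\,\delta v+\delta r\,\delta f-q_0\,\delta v^2\big)\ge\frac{2q_0}\tau\delta v^2+G+\delta q\,(f\,\delta v+v\,\delta f),
$$

where

$$G=\gamma\,\delta f\,\big[(u+1)r-(\bar u+1)\bar r\big]+\delta r\,\dot f .$$

Put $s=\bar y/y$. We insert $\delta f=\bar y-y$, $\gamma r=\alpha u/y$ and $\dot f=\gamma[(u+1)y-(\bar u+1)\bar y]$, and obtain

$$
G=\alpha\,\delta u\,\Big(us-\frac{\bar u}s\Big)=\alpha s\,\delta u^2+\alpha\bar u\Big(s-\frac1s\Big)\delta u .
$$

By (4), $\delta u=\dot s/(\gamma s)+(\bar u+1)(s-1)$. Hence

$$
G=\alpha s\,\delta u^2+\alpha\bar u(\bar u+1)\Big(1+\frac1s\Big)(s-1)^2+\frac{\alpha\bar u}\gamma\frac d{dt}\Big(s+\frac1s-2\Big).
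$$

Here $s-1=\delta f/y$ and $s+1/s-2=\delta f^2/(y\bar y)$. We therefore set

$$
W=\delta\lambda\,\delta v+\delta r\,\delta f-q_0\,\delta v^2-\frac{\alpha\bar u}{\gamma}\frac{\delta f^2}{y\bar y}+\theta\,(\delta\lambda^2-\delta v^2).
$$

By (24), the derivative of $\delta\lambda^2-\delta v^2$ is at least $(\delta\lambda^2+\delta v^2)/\tau-C(\delta f^2+\delta q^2)$. By (8) and Lemma 2, $|\delta r|\le C(|\delta u|+|\delta f|)$. Write $Y=(\delta v,\delta f,\delta\lambda,\delta r)$. For a small fixed $\theta>0$ we obtain, on $[1,T]$,

$$\dot W\ge c|Y|^2-C\,\delta q^2,\qquad |W|\le C|Y|^2,\qquad |Y|\le C .$$

Multiply by $\varphi(t)=\mathrm e^{-4\kappa|t-t_0|}$ and integrate by parts. For small $\kappa$ the term $\dot\varphi W$ is absorbed, so

$$
\int_1^T\varphi|Y|^2\le C\big(\varphi(1)+\varphi(T)\big)+C\int_1^T\varphi\,\delta q^2 .
$$

Moreover $|\dot Y|\le C(|Y|+|\delta q|)$ almost everywhere. For the component $r$, this follows from (24) on $\{r\ne0\}$, while $\dot r=0$ almost everywhere on $\{r=0\}$. The Sobolev inequality on a unit interval containing $t_0$ then bounds $|Y(t_0)|^2=|X(t_0)|^2$ by the same right side. Finally,

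$$|\delta q(t)|\le\mathrm e^{\kappa|t-t_0|}\int_{(1,T]}\mathrm e^{-\kappa|t'-t_0|}\,|dq|(t'),\qquad |dq|\le CL\,dt+d\nu .$$

This gives (23). ∎

### 3.3. Running at zero energy

It remains to remove $\nu$ from (23), without knowing the set $\{e=0\}$. The measure $\nu$ lowers $q$, which raises the steady velocity and bends $e$ downwards. At a zero of $e$, the constraint leaves little room for this.

**Lemma 4.** *There is $\omega>0$, depending only on $\tau,\gamma,F,\alpha,\sigma_\pm$, such that $|X(t)|\le C\mathcal E_\omega(t)$ on $[1,T]$.*

*Proof.* In this proof $\nu$ is restricted to $(1,T]$. Let $R\ge\max(1,2/\kappa)$. We claim that for $t\in[1,T]$,

$$
\nu([t-R,t+R])\le\frac CR\int\mathrm e^{-\kappa(|t-s|-4R)_+}\,d\nu(s)+C_R\,\mathcal E_\kappa(t), \tag{25}
$$

with $C$ independent of $R$. By (7) and Lemma 2, the left side is at most $CR$. So (25) holds when $t$ is within $4R$ of $1$ or $T$.

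For other $t$, we may assume that $e(t_0)=0$ for some $t_0\in[t-R,t+R]$, since otherwise the left side vanishes. Put $g=\sigma(e)-V(q)^2/\tau$. Then $\dot e=g+O(|X|)$. The bounds on $V'$ and (7) give $dg\le CL\,dt-c\,d\nu$. Therefore

$$
\begin{aligned}
0&\le e(t_0+3R)+e(t_0-3R)-2e(t_0)\\
&\le\int(3R-|s-t_0|)_+\,dg(s)+C\int_{t-4R}^{t+4R}|X|\\
&\le-cR\,\nu([t-R,t+R])+C_R\,\mathcal E_\kappa(t)+C\int_{t-4R}^{t+4R}|X| .
\end{aligned}
$$

Inserting (23) in the last integral proves (25).

Now fix $t_1\in[1,T]$, multiply (25) by $w(t)=\mathrm e^{-|t-t_1|/R}$ and integrate over $[1,T]$. If $T\ge R+1$, the left side is at least $(R/3)\int w\,d\nu$. On the right we use

$$\int w(t)\,\mathrm e^{-\kappa(|t-s|-4R)_+}dt\le CR\,w(s),\qquad\int_1^Tw\,\mathcal E_\kappa\le C\mathcal E_{1/R}(t_1).$$

This gives $(R/3-C)\int w\,d\nu\le C_R\,\mathcal E_{1/R}(t_1)$. We fix $R$ large, set $\omega=1/R$, and conclude by (23). ∎

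*Proof of Theorem 1.* Lemma 4 bounds the first two terms of (12). By (9),

$$pV+q(\sigma-V^2/\tau)-\psi(V)=O(|X|).$$

After elimination of $q$ by (22), the left side equals $(V^2+\tau\sigma)\big(p-P(V,\sigma)\big)/(2V)$. Since $|v-V|\le|X|$ and $P$ is Lipschitz on the range allowed by Lemma 2, (12) follows.

If $e>0$ and $L=0$ on $[a,b]$, then $q$ is constant there, and we take $\bar v=V(q)$. ∎

### 3.4. The velocity along the whole race

We prove Theorem 2. Constants may now depend on $K,p_1,p_2$. Put $p_3=(p_2+p_c)/2$. We have $ce^0\le d\le Ce^0$, and

$$D'(p)\ge ce^0\quad\text{on }[0,p_3]. \tag{26}$$

Let $\rho>0$ be small. Choose $\varepsilon_0$ and $t_0\ge1$ so that the bounds in Lemma 4 and (12) are at most $\rho$ on $I=[t_0,T-t_0]$. On $I$ we have $v\ge c$ and $\dot e=\sigma-v^2/\tau+O(\rho)$.

If $\nu=0$, then $q=0$. Hence $p=\psi'(V)$ and $N(V)=O(\rho)$, so that

$$p=p_\infty+O(\rho),\qquad v=v_\infty+O(\rho)\ \text{ on }I. \tag{27}$$

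*Step 1: $p\le p_3$.* Suppose $p>p_3$. By (27), $\nu\ne0$, so $e$ vanishes at some time. On $I$ we have $P(v,\sigma)\ge p_3-\rho$, hence $v\le\mathcal V(\sigma,p_3)+C\rho$. Since $v/\tau-\sigma/v$ increases with $v$,

$$-\ell(\sigma(e),p_3)\,\dot e\le(1+C\rho)v\quad\text{on }I.$$

Integrating up to a zero of $e$ gives $D(p_3)\le(1+C\rho)d+Ct_0$. For small $\rho$ and large $d$, this contradicts (26).

*Step 2: the energy decreases on $I$.* We have $P(v,\sigma)\le p_3+\rho$, whereas $P(\sqrt{\tau\sigma},\sigma)\ge p_c$. So $|v-\sqrt{\tau\sigma}|\ge c$ on $I$. For small $\rho$, the continuous function $\dot e$ therefore has constant sign on $I$, and $|\dot e|\ge c$.

If $\dot e>0$ on $I$, then $e\ge e^0-Ct_0>0$ on $[0,T]$, so $\nu=0$. But then (27) and (14) give $\dot e<0$. Thus $\dot e\le-c$ and $v>\sqrt{\tau\sigma}$ on $I$. By (12),

$$v=\mathcal V(\sigma(e),p)+O(\mathcal E_\omega). \tag{28}$$

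We now fix $\rho$, so small that (27) also implies $p<(p_\infty+p_1)/2$. After enlarging the constants, (28) holds on $[0,T]$.

*Step 3: the value of $p$.* Since $\dot e\le-c$ on $I$, the bound on the total variation of $\sigma$ gives $\int_0^TL\le C$. Hence $\int_0^T\mathcal E_\omega\le C$. By (12) and (28),

$$v=-\ell(\sigma(e),p)\,\dot e+O(\mathcal E_\omega),\qquad1=-\frac\ell{\mathcal V}(\sigma(e),p)\,\dot e+O(\mathcal E_\omega).$$

Integration gives (17) with $p$ in place of $p_*$. At $t=T$ we get $d\le D(p)+C$, so $p\ge p_*-C/d$ by (26).

For large $d$ this excludes (27), whatever the costates, so the race is energy-limited. The energy is positive on $[0,t_0]$ and strictly decreasing on $I$, so it vanishes somewhere in $[T-t_0,T]$. Thus $e(T)\le C$ and $D(p)=d+O(1)$. By (26), $p=p_*+O(1/d)$, and (16) and (17) follow. ∎

## 4. Comparison with a 1500 m

This section is only an illustration. The thresholds $d_0,d_1,\varepsilon_0$ have not been computed, and we do not claim that they are met for this race.

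As $\alpha\to0$, the root $\mathcal V$ tends to

$$\min\Big(\tau F,\ \frac1p+\sqrt{\frac1{p^2}-\tau\sigma}\Big).$$

The runner of [4, Section 2] has $\alpha=10^{-5}$, $\tau=0.932$, $F=8$ and $e^0=4651$. The uptake rises from $6$ to $22$ over the first $566$ units of energy, and falls to $20$ over the last $15\%$.

With the limiting formula, $D(p)=1500$ gives $1/p\approx4.717$. The three phases then measure about $103$, $1195$ and $202$ m, and the central velocity is $6.04$ m/s. The full simulation in [4] gives $6.04$ m/s, and the approximation proposed there gives $6.06$ m/s. The two short phases overlap the boundary layers, so the same accuracy should not be expected for their velocities.

That simulation also shows the main features required by Theorem 3. It has $\gamma\tau\approx0.002$ and a positive force. The runner accelerates at the start and slows down at the very end, which gives (a). The plateau covers about four fifths of the race, and two such plateaus necessarily overlap, as (b) requires.

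## 5. Identifying the runner from one race

We prove Theorem 3. Since the forces are positive, $\eta=\tilde\eta=0$.

*Step 1: the two ends determine $\tau$ and $\gamma$.* By Lemma 1, $u$ is continuous and vanishes at $0$ and $T$. So $\dot f=-\gamma f$ at both ends, that is,

$$\ddot v+\Big(\gamma+\frac1\tau\Big)\dot v+\frac\gamma\tau\,v=0\qquad\text{at }t=0\text{ and }t=T.$$

By (a), these two equations determine the sum and the product of $\gamma$ and $1/\tau$. As $\gamma\le1/\tau$ for both runners, we get $\tau=\tilde\tau$ and $\gamma=\tilde\gamma$. Hence $f=\tilde f$.

*Step 2: the plateau determines $F$.* Put $m=\lambda-qv$. By (6), $m=\gamma(u+1)r-\dot r$. Using (8) and $u=(f+\dot f/\gamma)/y$, we find, almost everywhere,

$$
\frac{\gamma^2}\alpha\,m=\frac1y\frac d{dt}\Big(\frac{\dot y}y\Big)+\frac{\gamma^2Ff}{y^3}. \tag{29}
$$

On $J$ the costate $q$ is constant. It is positive by (10), because the race is energy-limited and $J$ precedes the support of $\nu$. With $k=2q/\tau>0$, (5) gives on $J$

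$$
\dot m=\frac m\tau+kv-p,\qquad \ddot m-\frac m{\tau^2}=kf-\frac p\tau. \tag{30}
$$

All these functions are analytic on $J$, since $(v,f,\lambda,r)$ solves a polynomial system there. The force is not constant on $J$, for otherwise (29) and (30) would make $v$ constant. By Lemma 5 in the Appendix, the functions $z=\mathrm e^{t/\tau}$, $f$ and $\dot f$ are algebraically independent over $\mathbb C$.

Set $n=(m-\tau p)/k$. Then $\dot n=n/\tau+v$ and $\ddot n-n/\tau^2=f$. The same holds for the second runner, so $n-\tilde n$ is a constant multiple of $z$. Equation (29) for the two runners reads

$$
\ddot f=-\frac{\dot f^2}y-b\,y^2n+h(f)=-\frac{\dot f^2}{\tilde y}-\tilde b\,\tilde y^2\tilde n+\tilde h(f),
$$

where $b,\tilde b>0$ are constants and $h,\tilde h$ are rational functions.

Suppose $F\ne\tilde F$. Solving these two equations gives, modulo $\mathbb C(f,z)$,

$$n=a_0(f)\dot f^2,\qquad\ddot f=a_1(f)\dot f^2,$$

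where

$$
a_0=\frac{\tilde F-F}{y\tilde y\,(\tilde b\tilde y^2-by^2)},\qquad a_1=-\frac1y-by^2a_0 .
$$

Near $f=F$, these rational functions satisfy $a_0\sim c_0/(f-F)$ with $c_0\ne0$, and $a_1\sim1/(f-F)$.

Consider a polynomial in $\dot f$ over $\mathbb C(f,z)$ with top term $a(f)\dot f^j$. Its time derivative has degree at most $j+1$, and the coefficient of $\dot f^{j+1}$ is $a'+ja\,a_1$. So the coefficient of $\dot f^3$ in $\dot n$ behaves like $(-1+2)c_0/(f-F)^2$. The coefficient of $\dot f^4$ in $\ddot n$ then behaves like $(-2+3)c_0/(f-F)^3$, and is not zero.

Thus $\ddot n-n/\tau^2=f$ is a nontrivial algebraic relation between $z$, $f$ and $\dot f$. This contradiction shows that $F=\tilde F$.

*Step 3: the height of the plateau determines $\alpha$.* Now $y=\tilde y$ and $u=\tilde u$. Hence $r/\alpha=\tilde r/\tilde\alpha$ and $m/\alpha=\tilde m/\tilde\alpha$ almost everywhere on $[0,T]$. By (30),

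$$\Big(\frac k\alpha-\frac{\tilde k}{\tilde\alpha}\Big)v=\frac p\alpha-\frac{\tilde p}{\tilde\alpha}\quad\text{on }J.$$

Since $v$ is not constant on $J$, both sides vanish. So $p/\alpha$, $q/\alpha$, $r/\alpha$ and $\lambda/\alpha$ agree on $J$ for the two runners. So does $\dot e=\bar\sigma-fv$. Dividing (9) by $\alpha$, we obtain $1/\alpha=1/\tilde\alpha$.

*Step 4: the rest of the race determines $\sigma$ and $e^0$.* We now have $p=\tilde p$, $r=\tilde r$ and $m=\tilde m$. Thus $\lambda-\tilde\lambda=(q-\tilde q)v$, and (5) gives

$$\frac d{dt}(\lambda-\tilde\lambda)=\Big(\frac1\tau+\frac fv\Big)(\lambda-\tilde\lambda).$$

The difference vanishes at $T$, so $\lambda=\tilde\lambda$ and $q=\tilde q$.

Let $t_*=\sup\{t:q(t)>0\}$. By (10), $q>0$ on $[0,t_*)$, and $t_*$ belongs to the supports of both $\nu$ and $\tilde\nu$. Hence $e(t_*)=\tilde e(t_*)=0$. By (9), the two energies have the same derivative on $[0,t_*)$, so they coincide there. In particular $e^0=\tilde e^0$. Finally, $\sigma(e)=\dot e+fv=\tilde\sigma(e)$ on $[0,t_*]$, where $e$ takes every value in $[0,e^0]$. ∎

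## 6. Conclusion

Under (3), the turnpike of the motor control model moves with the oxygen uptake, and on long races its motion is governed by the conserved quantity (11). The estimate holds for every extremal, whatever its contacts with the constraints. Under the slow-variation and distance hypotheses of Theorem 2, the single equation $D(p)=d$ gives the pace to leading order and the split times up to a bounded error. Under the hypotheses of Theorem 3, the identification proposed in [4] holds for the full model and extends to the oxygen curve itself.

We have not treated slopes, and we have not proved that the optimal race is unique. Theorem 3 concerns exact data; a stability estimate would be needed to apply it to measured split times.

## Appendix: An algebraic property of the plateau equations

**Lemma 5.** *Let $f<F$ be a nonconstant analytic function on an interval, and let $m$ be defined by (29). If $\ddot m-m/\tau^2=kf-p/\tau$ with $k\ne0$, then $z=\mathrm e^{t/\tau}$, $f$ and $\dot f$ are algebraically independent over $\mathbb C$.*

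The proof compares degrees, in the spirit of transcendence proofs for the Painlevé equations [10].

*Proof.* Suppose that the three functions are dependent. If $f$ is transcendental over $\mathbb C(z)$, put $\mathbb K=\mathbb C(z)$. Otherwise $f$ and $\dot f$ are both algebraic over $\mathbb C(z)$, and we put $\mathbb K=\mathbb C$. In both cases $\mathbb K$ is a differential field, $y=F-f$ is transcendental over $\mathbb K$, and $\dot y$ is algebraic over $\mathbb K(y)$. In particular $\mathbb K(y,\dot y)$ is stable under differentiation and contains $m$.

By Puiseux's theorem, this field embeds in the field of Puiseux series in $1/y$ over $\overline{\mathbb K}$. In characteristic zero, a derivation extends uniquely to an algebraic extension. So the time derivative is given by

$$\frac d{dt}\sum_jc_jy^j=\sum_j\dot c_jy^j+\frac{\dot y}y\sum_jjc_jy^j .$$

Write $\deg$ for the leading exponent, and put $s=\deg(\dot y/y)$. By assumption, $\ddot m-m/\tau^2$ has degree exactly $1$.

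If $s\le0$, differentiation does not raise the degree. Then (29) gives $\deg m\le-1$, hence $\deg\ddot m\le-1$. This is a contradiction.

If $s>0$, differentiation raises a nonzero degree by exactly $s$. It sends an element of degree $0$ to one of degree less than $s$. By (29), $\deg m=2s-1$. There are three cases.

- If $s<1/2$, then $\deg m<0$ and $\deg\ddot m\le4s-1<1$.
- If $s=1/2$, then $\deg m=0$, so $\deg\dot m<1/2$ and $\deg\ddot m<1$.
- If $s>1/2$, then $\deg\ddot m=4s-1>\max(1,\deg m)$.

In none of these cases does $\ddot m-m/\tau^2$ have degree $1$. ∎
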